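# CONVERGENCE OF A SELF-ADAPTIVE INERTIAL METHOD FOR INCONSISTENT AND ILL-CONDITIONED SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** Split feasibility problem; Inconsistent constraints; Self-adaptive step size; Inertial method; Condition number

**ABSTRACT**

The relaxed inertial method of Anh and Thang computes one self-adaptive step for each of two constraints and averages these steps with fixed weights $\beta_1,\beta_2$. We ask what it does when each constraint is solvable but the two are incompatible. We show that the weights can compensate for arbitrarily bad conditioning. Suppose that both operators are onto, with condition numbers $K_1,K_2$, and put $\sigma=\frac14\sum_j\beta_j(K_j-1/K_j)^2$. If an equilibrium exists, $\sigma<1$ and the steps stay below $(1-\sigma)/8$, the method converges strongly. For every choice of weights, the threshold $1$ is optimal over pairs of operators. When the first operator is the identity and the first set is bounded, we prove strong convergence for an arbitrary bounded second operator, compact operators included. This requires steps at most $1$ and $\beta_2\le1/(100\kappa^2)$, where $\kappa$ is an explicit finite constant of the problem. The order $\kappa^{-2}$ is optimal.

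## 1. Introduction

Let $H,H_1,H_2$ be real Hilbert spaces. For $j=1,2$, let $F_j:H\to H_j$ be a bounded linear operator, let $C_j\subseteq H_j$ be closed and convex, and put $\Gamma_j=F_j^{-1}(C_j)$. We consider the problem

$$\text{Find } x\in\Gamma_1\cap\Gamma_2. \tag{SFP}$$

For $F_1=I$, this is the split feasibility problem of Censor and Elfving [1]. The CQ algorithm of Byrne [2] solves it with a step that depends on $\|F_2\|$. López et al. [3] replaced that step by a self-adaptive one, based on the operator

$$G_jx=\frac{\|r_j(x)\|^2}{\|F_j^*r_j(x)\|^2}\,F_j^*r_j(x),\qquad r_j(x)=(I-P_{C_j})F_jx,$$

with $G_j=0$ on $\Gamma_j$. Anh and Thang [4] take $F_1=I$, normalize the two constraints separately and average them. Their iteration has the form

$$x^{k+1}=w^k-\lambda_kGw^k,\qquad G=\beta_1G_1+\beta_2G_2,\qquad \beta_1,\beta_2>0,\quad\beta_1+\beta_2=1, \tag{1}$$

where $w^k$ is $x^k$ modified by a steepest descent term and two inertial terms.

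The application in [4] is the deblurring model $\min_{x\in C}\|Fx-y\|$, where $C$ is a box. This model is a feasibility problem only if its minimum is zero. With an invertible blur and noisy data, the equation $Fx=y$ is still solvable, but its solution may leave the box. Because of the separate normalization, (1) remains well defined in this case. This suggests the following question: *when $\Gamma_1$ and $\Gamma_2$ are nonempty and disjoint, for which weights does (1) converge?*

For inconsistent problems, the CQ algorithm [2] and simultaneous metric projections [5] find least-squares solutions when these exist. They are gradient methods, whereas $G$ need not be a gradient or even monotone. The map $I-G_j$ is a subgradient projector [6]. Butnariu et al. [7] considered averages of such maps in the inconsistent case, noted the lack of a theory, and analyzed a different scheme. For stochastic Polyak steps, the bias caused by inconsistency is known, and it is removed by letting the steps decrease [8], [9]. A Polyak step with an unattainable target value can also cycle [10].

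In this paper the steps do not vanish, and no bound is placed on any single condition number. For $F_j$ onto, with condition number $K_j$, define

$$p_j=\tfrac12\left(K_j-K_j^{-1}\right),\qquad \sigma=\beta_1p_1^2+\beta_2p_2^2. \tag{2}$$

Our results are the following.

- If $G$ has a zero and $\sigma<1$, then (1) converges strongly for steps below $(1-\sigma)/8$ (Theorem 3.1).
- If $F_1=I$ and $C_1$ is bounded, then $F_2$ need not be onto or have closed range. An explicit bound on $\beta_2$ gives strong convergence for steps at most $1$ (Theorem 3.2).
- The threshold $\sigma=1$ is optimal over pairs of operators, and the bound on $\beta_2$ has the optimal order. For $F_1=I$, convergence can fail as soon as $\sigma>2+\beta_2$ (Theorem 3.3).

The main tool is an inequality between an arbitrary point and a zero of $G$. It uses the fact that the two steps are exactly opposite at such a zero.

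## 2. Preliminaries

Throughout the paper, **$\Gamma_1$ and $\Gamma_2$ are nonempty and disjoint**. We write $f_j=\|r_j\|$ and $E=\{z:Gz=0\}$, and we call the points of $E$ equilibria. A point is *Pareto optimal* if neither of $f_1,f_2$ can be decreased without increasing the other. The condition number of an onto operator $F$ is $\|F\|/\inf_{\|m\|=1}\|F^*m\|$.

**Lemma 2.1** (see [11]). The function $f_j$ is convex, and $\frac12f_j^2$ has gradient $F_j^*r_j$. For all $x,z\in H$,

$$\langle r_j(x),F_j(x-z)\rangle\ge\langle r_j(x),r_j(x)-r_j(z)\rangle,\qquad \langle r_j(z),F_j(x-z)\rangle\le\langle r_j(z),r_j(x)-r_j(z)\rangle. \tag{3}$$

In particular, $\langle r_j(x)-r_j(z),F_j(x-z)\rangle\ge\|r_j(x)-r_j(z)\|^2$.

Taking $z\in\Gamma_j$ in (3) shows that $F_j^*r_j(x)\ne0$ outside $\Gamma_j$, and that

$$\langle G_jx,x-z\rangle\ge\|G_jx\|^2\quad(z\in\Gamma_j),\qquad \|G_jx\|\le\operatorname{dist}(x,\Gamma_j). \tag{4}$$

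We write $G_j=\gamma_jF_j^*r_j$, setting $\gamma_j=\|F_j\|^{-2}$ on $\Gamma_j$. Then $\gamma_j\ge\|F_j\|^{-2}$ everywhere.

**Lemma 2.2** (see [11]). Let $A$ be strongly monotone and Lipschitz continuous, and let $\Omega$ be nonempty, closed and convex. Then VIP$(A,\Omega)$ has a unique solution, that is, a unique $x^*\in\Omega$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in\Omega$.

**Lemma 2.3** (see [12]). Let $s_k\ge0$, $a_k\in(0,1)$, $\sum a_k=\infty$ and $s_{k+1}\le(1-a_k)s_k+a_kd_k$. Suppose that $\limsup_l d_{k_l}\le0$ along every subsequence with $\liminf_l(s_{k_l+1}-s_{k_l})\ge0$. Then $s_k\to0$.

The next lemma is a variant of Wielandt's inequality.

**Lemma 2.4.** Let $F$ be onto with condition number $K$, and let $p=(K-K^{-1})/2$. For unit vectors $m,m'$, put $\tau=\|F^*m\|$, $\tau'=\|F^*m'\|$ and $s=(1-\langle m,m'\rangle^2)^{1/2}$. Then

$$\left|\frac{\tau}{\tau'}-\frac{\tau'}{\tau}\right|\le2ps,\qquad \left\|\frac{F^*m}{\tau}-\frac{F^*m'}{\tau'}\right\|\le K\|m-m'\|.$$

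*Proof.* For the first estimate we may assume $s>0$. The compression of $FF^*$ to the plane spanned by $m,m'$ has eigenvalues $a^2\le b^2$ with $b/a\le K$. In its eigenbasis, write $m=(\cos\varphi,\sin\varphi)$ and $m'=(\cos\varphi',\sin\varphi')$. Then

$$|\tau^2-\tau'^2|=(b^2-a^2)\,s\,|\sin(\varphi+\varphi')|.$$

The Cauchy–Schwarz inequality for $(a\cos\varphi,b\sin\varphi)$ and $(b\sin\varphi',a\cos\varphi')$ gives $ab|\sin(\varphi+\varphi')|\le\tau\tau'$. This proves the first estimate. The second follows by applying

$$\|u-v\|^2\ge\|u\|\|v\|\,\big\|u/\|u\|-v/\|v\|\big\|^2$$

to $u=F^*m$ and $v=F^*m'$. ∎

## 3. Main results

### 3.1. Algorithm and convergence

Let $A:H\to H$ be $\eta$-strongly monotone and Lipschitz continuous.

**Assumption 3.1.** **(C1)** $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$; **(C2)** $\zeta^k\in H$ and $\|\zeta^k\|/\alpha_k\to0$; **(C3)** $0<\underline\lambda\le\lambda_k\le\overline\lambda$.

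**Algorithm 3.1.** Choose $x^1\in H$. For $k\ge1$:

**Step 1.** Compute $w^k=x^k-\alpha_kAx^k+\zeta^k$.

**Step 2.** Compute $x^{k+1}=w^k-\lambda_k(\beta_1G_1w^k+\beta_2G_2w^k)$.

**Remark 3.1.** This contains the algorithm of [4] with the vanishing perturbations $\widetilde b_{j,k},\widetilde c_{j,k}$ set to zero. In the notation of [4], its Steps 2–6 reduce to

$$x^{k+1}=w^k-\xi_k\big(\beta b_1c_1G_1+(1-\beta)b_2c_2G_2\big)w^k.$$

Its two inertial terms have a sum $\zeta^k$ of norm at most $2\eta_k=o(\alpha_k)$.

We first describe the equilibria. The product below has the form used in Nash's bargaining solution [13] and in Regińska's parameter choice rule [14].

**Lemma 3.1.** (a) Every $z\in E$ lies outside $\Gamma_1\cup\Gamma_2$ and satisfies

$$\beta_2\frac{f_1(x)}{f_1(z)}+\beta_1\frac{f_2(x)}{f_2(z)}\ge1\qquad(x\in H). \tag{5}$$

In particular, $z$ is Pareto optimal and $f_2(z)\le\beta_1\inf_{\Gamma_1}f_2$.

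(b) If $F_1$ is invertible and $C_1$ is bounded, then $E\neq\emptyset$. If moreover $E$ is convex, it is the set of maximizers of $\Pi=f_1^{\beta_2}f_2^{\beta_1}$ over the Pareto optimal points.

*Proof.* (a) At a zero of $G$, the vectors $G_1z$ and $G_2z$ vanish together or not at all. They cannot both vanish, since $\Gamma_1\cap\Gamma_2=\emptyset$. Outside $\Gamma_j$ we have $G_j=u_j/\|u_j\|^2$ with $u_j=\nabla\log f_j$ (see [6]). The map $u\mapsto u/\|u\|^2$ is an involution, so

$$Gz=0\iff\beta_2u_1(z)+\beta_1u_2(z)=0\iff\nabla\Pi(z)=0. \tag{6}$$

Thus the convex function of $x$ in (5) has zero gradient at $z$, where its value is $1$.

(b) The sublevel sets of $f_1$ are weakly compact. Hence $h(d)=\min\{f_2(x):f_1(x)\le d\}$ is well defined for $d\ge0$. It is convex, and it decreases strictly from $h(0)>0$ to $h(d_0)=0$, where $d_0=\min_{\Gamma_2}f_1>0$. The Pareto optimal points are those with $f_1\le d_0$ and $f_2=h(f_1)$.

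The function $d^{\beta_2}h(d)^{\beta_1}$ attains its maximum over $[0,d_0]$ at an interior point $d$. Let $z$ be any Pareto optimal point with $f_1(z)=d$, and let $-t<0$ be a subgradient of $h$ at $d$. Then $z$ minimizes $f_2+tf_1$, so $\nabla f_2(z)=-t\nabla f_1(z)$. Also, $d$ is a local maximizer of $v\mapsto v^{\beta_2}(h(d)-t(v-d))^{\beta_1}$, so $\beta_2/d=\beta_1t/h(d)$. By (6), $z\in E$.

If $E$ is convex, then (6) shows that $\Pi$ is constant on $E$. Together with (a), this proves the last claim. ∎

**Lemma 3.2.** Suppose that $w^k\rightharpoonup w$, $Gw^k\to0$, and both sequences $\gamma_j(w^k)$ are bounded. Then $w\in E$.

*Proof.* Pass to a subsequence with $\gamma_j(w^k)\to\overline\gamma_j>0$. The convex function $\Phi=\frac12\sum_j\beta_j\overline\gamma_jf_j^2$ satisfies $\nabla\Phi(w^k)\to0$, so $w$ minimizes it. By Lemma 2.1,

$$\sum_j\beta_j\overline\gamma_j\|r_j(w^k)-r_j(w)\|^2\le\langle\nabla\Phi(w^k),w^k-w\rangle\to0.$$

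If $r_j(w)\ne0$, then $G_jw^k\to G_jw$ by continuity. If $r_j(w)=0$, the same holds because $\gamma_j(w^k)$ is bounded. Thus $Gw=0$. ∎

The following lemma is the usual hybrid steepest descent argument for quasi-nonexpansive maps; compare [15].

**Lemma 3.3.** Suppose that $E\ne\emptyset$ and that, for some $\nu>\overline\lambda/2$,

$$\langle Gx,x-z\rangle\ge\nu\|Gx\|^2\qquad(x\in H,\ z\in E). \tag{7}$$

Suppose also that $w^k\rightharpoonup w$ and $Gw^k\to0$ always imply $w\in E$. Then $E$ is closed and convex. Under Assumption 3.1, Algorithm 3.1 converges strongly to the solution $x^*$ of VIP$(A,E)$.

*Proof.* A point $z$ that satisfies (7) for all $x$ belongs to $E$, as one sees by taking $x=z$. So $E$ is an intersection of closed convex sets. With $\varepsilon=\underline\lambda(2\nu-\overline\lambda)$, (7) gives

$$\|x^{k+1}-x^*\|^2\le\|w^k-x^*\|^2-\varepsilon\|Gw^k\|^2.$$

For large $k$, the map $I-\alpha_kA$ is Lipschitz with constant $1-\eta\alpha_k/2$. Therefore

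$$\|x^{k+1}-x^*\|\le(1-\eta\alpha_k/2)\|x^k-x^*\|+\alpha_k(\|Ax^*\|+o(1)),$$

and $\{x^k\}$ is bounded. Put $s_k=\|x^k-x^*\|^2$. Expanding $\|w^k-x^*\|^2$ gives

$$s_{k+1}\le(1-2\eta\alpha_k)s_k+\alpha_kd_k-\varepsilon\|Gw^k\|^2,\qquad d_k=2\langle Ax^*,x^*-x^k\rangle+o(1).$$

If $\liminf_l(s_{k_l+1}-s_{k_l})\ge0$, then $Gw^{k_l}\to0$. Since $w^k-x^k\to0$, all weak cluster points of $\{x^{k_l}\}$ lie in $E$. Hence $\limsup_l d_{k_l}\le0$, and Lemma 2.3 applies. ∎

We now prove the main inequality.

**Proposition 3.1.** If $F_1,F_2$ are onto and $\sigma<1$, then (7) holds with $\nu=(1-\sigma)/16$.

*Proof.* Fix $x\in H$ and $z\in E$. Write $r_j(z)=t_j'm_j'$ with $t_j'>0$ and $\|m_j'\|=1$. Write $r_j(x)=t_jm_j$ with $t_j\in\mathbb R$ and $\|m_j\|=1$, choosing the sign so that $c_j=\langle m_j,m_j'\rangle\ge0$. If $r_j(x)=0$, take $m_j=m_j'$. Set

$$s_j=\sqrt{1-c_j^2},\qquad \tau_j=\|F_j^*m_j\|,\qquad n_j=F_j^*m_j/\tau_j,\qquad y_j=\beta_jt_j/\tau_j.$$

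Define $\tau_j',n_j',y_j'$ in the same way from $m_j',t_j'$. Then $Gx=y_1n_1+y_2n_2$. The equation $Gz=0$ says that

$$n_1'+n_2'=0,\qquad y_1'=y_2'=:y'>0.$$

Finally, put $\theta_j=\log(\tau_j'/\tau_j)$, $X_j=s_j^2/\beta_j$ and $W=X_1+X_2$.

*Step 1: reduction to a quadratic form.* Let

$$U=\sum_j\frac{y_jc_je^{\theta_j}}{\beta_j},\qquad V=\sum_j\frac{y_jc_je^{-\theta_j}}{\beta_j}.$$

Multiply the two inequalities in (3) by $\beta_j/\tau_j^2$ and $\beta_j/\tau_j'^2$, respectively, and sum over $j$. This gives

$$\langle Gx,x-z\rangle\ge\sum_j\frac{y_j^2}{\beta_j}-y'U,\qquad 0=\langle Gz,x-z\rangle\le y'V-\frac{y'^2}{\beta_1\beta_2}.$$

If $U<0$, then $\langle Gx,x-z\rangle\ge\sum_jy_j^2/\beta_j\ge(|y_1|+|y_2|)^2\ge\|Gx\|^2$, and we are done.

If $U\ge0$, we use $y'\le\beta_1\beta_2V$. With $y=(y_1,y_2)^T$, we obtain

$$\langle Gx,x-z\rangle\ge\sum_j\frac{y_j^2}{\beta_j}-\beta_1\beta_2UV=y^TQy,\qquad Q=\begin{pmatrix}1+\beta_2X_1&-N\\-N&1+\beta_1X_2\end{pmatrix}, \tag{8}$$

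where $N=c_1c_2\cosh(\theta_1-\theta_2)$. If $W=0$, then $m_j=m_j'$, and $y^TQy=(y_1-y_2)^2=\|Gx\|^2$. Assume from now on that $W>0$.

*Step 2: the determinant.* Since $c_j^2=1-\beta_jX_j$, expansion gives

$$\det Q=W-c_1^2c_2^2\sinh^2(\theta_1-\theta_2).$$

Let $\sigma_j=\beta_jp_j^2$ and $X=\min\{X_1,X_2\}$. Lemma 2.4 gives $\sinh^2\theta_j\le\sigma_jX_j$. By the addition formula and the Cauchy–Schwarz inequality,

$$\begin{aligned}\sinh^2(\theta_1-\theta_2)&\le\left(\sqrt{\sigma_1X_1}\cosh\theta_2+\sqrt{\sigma_2X_2}\cosh\theta_1\right)^2\\&\le\sigma\big(X_1(1+\sigma_2X_2)+X_2(1+\sigma_1X_1)\big)\\&=\sigma(W+\sigma X_1X_2)\le\sigma W(1+X).\end{aligned}$$

On the other hand,

$$c_1^2c_2^2\le\frac1{(1+\beta_1X_1)(1+\beta_2X_2)}\le\frac1{1+X}.$$

Consequently,

$$\det Q\ge(1-\sigma)W, \tag{9}$$

and $Q$ is positive definite.

*Step 3: comparison with $\|Gx\|^2$.* Put $\rho=-\langle n_1,n_2\rangle$. Then $\|Gx\|^2=y^TBy$, where $B=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$ is positive semidefinite. Hence

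$$\|Gx\|^2\le\operatorname{tr}(Q^{-1}B)\,y^TQy,\qquad \operatorname{tr}(Q^{-1}B)=\frac{\beta_2X_1+\beta_1X_2+2(1-N)+2N(1-\rho)}{\det Q}. \tag{10}$$

We have $N\ge c_1^2c_2^2\ge1-\beta_1X_1-\beta_2X_2$. So the first three terms of the numerator add up to at most $2W$.

Next, $K_j^2\le4p_j^2+2$ gives $\sum_j\beta_jK_j^2\le6$. Also, $\|m_j-m_j'\|^2=2(1-c_j)\le2\beta_jX_j$. Using $n_1'+n_2'=0$ and Lemma 2.4, we find

$$2(1-\rho)=\|n_1+n_2\|^2\le\Big(\sum_jK_j\|m_j-m_j'\|\Big)^2\le12W.$$

Since $\det Q>0$, we have $N\le1+W/2$. Together with $2(1-\rho)\le4$, this yields $2N(1-\rho)\le12W+2W$.

The numerator in (10) is therefore at most $16W$. Combining (8), (9) and (10) proves the proposition. ∎

**Theorem 3.1.** *Let $F_1,F_2$ be onto and let $E\neq\emptyset$. Suppose that Assumption 3.1 holds and that*

$$\sigma<1,\qquad \overline\lambda<\frac{1-\sigma}{8}.$$

*Then Algorithm 3.1 converges strongly to the unique solution of* VIP$(A,E)$.

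*Proof.* Since $F_j$ is onto, $\gamma_j\le K_j^2/\|F_j\|^2$. Apply Lemma 3.2, Proposition 3.1 and Lemma 3.3. ∎

For $F_1=I$, the condition on the weights reads $\beta_2(K_2-K_2^{-1})^2<4$. It can be met for every finite $K_2$.

We next remove the condition number altogether. Let $F_1=I$, let $C_1$ be bounded, and define

$$\delta=\min_{x\in C_1}f_2(x),\qquad D=\sup_{x\in C_1}\operatorname{dist}(x,\Gamma_2),\qquad \kappa=\frac{\|F_2\|D}{\delta}. \tag{11}$$

Weak compactness of $C_1$ gives $\delta>0$. Since $f_2\le\|F_2\|\operatorname{dist}(\cdot,\Gamma_2)$, we have $1\le\kappa<\infty$.

**Theorem 3.2.** *Let $F_1=I$, let $C_1$ be bounded, and let $F_2$ be any bounded linear operator for which $\Gamma_2$ is nonempty and disjoint from $C_1$. Suppose that Assumption 3.1 holds and that*

$$\beta_2\kappa^2\le\frac1{100},\qquad\overline\lambda\le1.$$

*Then $E$ is nonempty, closed and convex, and Algorithm 3.1 converges strongly to the unique solution $x^*$ of* VIP$(A,E)$. *Moreover,*

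$$f_2(P_{C_1}x^*)\le(1+2\beta_2\kappa)\,\delta.$$

*Proof.* Lemma 3.1 gives $E\ne\emptyset$. Write $F=F_2$, and set

$$t=\frac{\beta_2}{\beta_1},\quad \widetilde G=G_1+tG_2,\quad \overline D=\frac D{1-t},\quad \overline\kappa=\frac\kappa{1-t},\quad \varepsilon=4\overline\kappa\sqrt t.$$

The hypothesis implies $t\le t\kappa^2\le1/99$, and hence $\varepsilon<0.41$.

Fix $z\in E$. By (4),

$$\operatorname{dist}(z,C_1)=\|G_1z\|=t\|G_2z\|\le t\operatorname{dist}(z,\Gamma_2).$$

Since $\operatorname{dist}(z,\Gamma_2)\le D+\operatorname{dist}(z,C_1)$, it follows that

$$\|G_2z\|\le\operatorname{dist}(z,\Gamma_2)\le\overline D,\qquad\|G_1z\|\le t\overline D. \tag{12}$$

Call $x$ *regular* if $f_2(x)\ge3\delta/4$ and $\|G_2x\|\le3\overline D$. At a regular point, $\tau=\gamma_2(x)^{-1/2}=f_2(x)/\|G_2x\|$ satisfies

$$\|F\|/\tau\le4\overline\kappa. \tag{13}$$

The point $z$ is regular, by (12) and the bound $f_2(z)\ge\delta-\|F\|t\overline D=\delta(1-t\overline\kappa)$. We claim that

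$$\langle\widetilde Gx,x-z\rangle\ge\tfrac12\|\widetilde Gx\|^2\qquad(x\in H). \tag{14}$$

*Case 1: $x$ is regular.* Let $r=r_2(x)$ and $r'=r_2(z)$, and let $\tau,\tau'$ be the corresponding numbers in (13). Put

$$R=\frac{\tau'^2}{\tau^2},\qquad v=G_1x-R\,G_1z,\qquad \omega=\frac{\sqrt t}{\tau}\|r-r'\|.$$

The equation $\widetilde Gz=0$ gives $\widetilde Gx=v+t\tau^{-2}F^*(r-r')$. Hence $\|\widetilde Gx\|\le\|v\|+\varepsilon\omega$ by (13). By Lemma 2.1,

$$\langle\widetilde Gx,x-z\rangle\ge\langle v,G_1x-G_1z\rangle+\omega^2\ge\|v\|^2-|R-1|\,\|G_1z\|\,\|v\|+\omega^2.$$

Let $s$ be the sine of the angle between $r$ and $r'$. Decomposing each of $r/\|r\|$ and $r'/\|r'\|$ along the other gives $|\tau-\tau'|\le s\|F\|$. Also, $s\|r'\|\le\|r-r'\|$. Since $\|G_1z\|=t\|r'\|/\tau'$, (13) yields

$$|R-1|\,\|G_1z\|=\frac{t\|r'\|}{\tau}\,|\tau-\tau'|\left(\frac1\tau+\frac1{\tau'}\right)\le\frac{8\overline\kappa t}{\tau}\|r-r'\|=2\varepsilon\omega.$$

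Therefore

$$\langle\widetilde Gx,x-z\rangle-\tfrac12\|\widetilde Gx\|^2\ge\tfrac12\|v\|^2-3\varepsilon\|v\|\omega+\left(1-\tfrac12\varepsilon^2\right)\omega^2.$$

The right side is nonnegative because $\varepsilon^2\le1/5$.

*Case 2: $x$ is not regular.* Put $d=\|G_1x\|$, $\ell=\|G_2x\|$ and $M^2=d^2+t\ell^2$. If $\ell>3\overline D$, then $\sqrt t\,\overline D<M/3$. If $f_2(x)<3\delta/4$, then $d>\delta/(4\|F\|)$, so $\sqrt t\,\overline D<\varepsilon d$. In both cases,

$$\sqrt t\,\overline D\le0.41M.$$

Apply (3) to $G_1$, and apply (4) to $G_2$ with the point $P_{\Gamma_2}z$. Using (12), we get

$$\langle\widetilde Gx,x-z\rangle\ge M^2-t\overline D(d+\ell)\ge\big(1-0.41\sqrt{1+t}\big)M^2\ge0.58M^2. \tag{15}$$

Since $\|\widetilde Gx\|^2\le(1+t)M^2$, this completes the proof of (14).

As $G=\beta_1\widetilde G$, (7) holds with $\nu=1/(2\beta_1)>\overline\lambda/2$. Suppose that $w^k\rightharpoonup w$ and $Gw^k\to0$. At nonregular points, the left side of (15) is at least $0.58\,t\overline D^2$. So $w^k$ is regular for large $k$, and $\gamma_2(w^k)$ is bounded by (13). Also, $\gamma_1\equiv1$. Lemmas 3.2 and 3.3 now give the convergence.

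Finally, Lemma 3.1(a) and (12) give

$$f_2(P_{C_1}x^*)\le f_2(x^*)+\|F\|\,\|G_1x^*\|\le(1+t\overline\kappa)\delta\le(1+2\beta_2\kappa)\delta.\qquad∎$$

### 3.2. Sharpness of the conditions on the weights

In this subsection $H=\mathbb R^n$, $A=I$ and $\zeta^k=0$. We say that the method *fails* on a problem if there is $\lambda_*>0$ with the following property. Whenever Assumption 3.1 holds with $\overline\lambda\le\lambda_*$, the sequence $\{x^k\}$ does not converge, for almost every $x^1$. Thus a failure cannot be repaired by taking smaller steps.

The next lemma is a standard cone argument.

**Lemma 3.4.** Let $G$ be Lipschitz continuous with $E=\{z\}$. Suppose that $G$ is $C^1$ near $z$, with Jacobian $M$ at $z$. Let $S$ be a symmetric matrix such that $V(d)=\langle Sd,d\rangle$ is positive at some vector $d_0$. If the quadratic form

$$-2\langle Sd,Md\rangle-cV(d)$$

is positive definite for some $c>0$, then the method fails.

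*Proof.* For small $\lambda_*$, each map $x^k\mapsto x^{k+1}$ is bi-Lipschitz. If $\{x^k\}$ converges, then $Gw^k\to0$, so its limit is $z$.

Choose a small closed ball $\mathcal B$ centered at $z$. Consider two orbits whose points $w^k$ lie in $\mathcal B$ for all $k\ge k_0$. Their difference satisfies

$$d^{k+1}=(1-\alpha_k)(I-\lambda_kM_k)d^k,$$

where $M_k$ is an average of Jacobians over a segment in $\mathcal B$. If $\mathcal B$ and $\lambda_*$ are small enough, the hypothesis gives

$$V(d^{k+1})\ge(1-\alpha_k)^2(1+c\lambda_k)V(d^k).$$

For large $k_0$, the factor on the right is at least $1+c\underline\lambda/2$. Since $\{d^k\}$ is bounded, $V(d^{k_0})\le0$.

The possible values of $x^{k_0}$ for such orbits therefore form a closed set that meets each line parallel to $d_0$ at most once. This set is null by Fubini's theorem, and so is its preimage at time $1$. Taking the union over all large $k_0$ proves the lemma. ∎

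**Theorem 3.3.** *Fix any weights $\beta_1,\beta_2$. In each of the following cases, there is a problem with onto operators and exactly one equilibrium on which the method fails.*

*(i) $H=\mathbb R^3$, and $\sigma$ is any prescribed number greater than $1$.*

*(ii) $H=\mathbb R^2$, $F_1=I$, $C_1$ is a segment, and $K_2$ is any prescribed number with $\sigma=\beta_2p_2^2>2+\beta_2$.*

*(iii) $H=\mathbb R^2$, $F_1=I$, $C_1$ is a segment, and $\beta_2\kappa^2\le30$.*

*Proof.* For onto $F_j$, the map $r\mapsto\|r\|^2F_j^*r/\|F_j^*r\|^2$ is positively homogeneous and smooth away from $0$. Hence $G$ is Lipschitz continuous.

Let $e$ be the first coordinate vector, and put $J=I-2ee^T$. We use constraints of the form

$$F_jx=(x_1,\langle b,x\rangle),\qquad C_j=\{(h,0)\},\qquad b=ae+b^\perp,$$

where $b^\perp\perp e$ and $q=\|b^\perp\|>0$. The trace and determinant of $F_jF_j^*$ give

$$K_j+K_j^{-1}=(1+a^2+q^2)/q. \tag{16}$$

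With $\xi=x_1-h\ne0$ and $y=\langle b,x\rangle$, we have

$$G_jx=\frac{(\xi^2+y^2)(\xi e+yb)}{\|\xi e+yb\|^2}=\xi e+yJb+O(y^2).$$

At points with $y=0$, the Jacobian of $G_j$ is therefore

$$ee^T+Jbb^T. \tag{17}$$

(i) Put $k_j=\sqrt{1+p_j^2}$. Since $p\mapsto p\sqrt{1+p^2}$ increases from $0$ to $\infty$, we can choose $p_1,p_2>0$ with

$$\beta_1p_1k_1=\beta_2p_2k_2,\qquad\beta_1p_1^2+\beta_2p_2^2=\sigma.$$

For small $\vartheta>0$, take $C_1=\{(1,0)\}$, $C_2=\{(0,0)\}$ and

$$b_1=(p_1,\ k_1\cos\vartheta,\ k_1\sin\vartheta),\qquad b_2=(p_2,\ -k_2\cos\vartheta,\ k_2\sin\vartheta).$$

By (16), the condition numbers agree with (2).

We have $f_1\ge|x_1-1|$ and $f_2\ge|x_1|$. Since $e,b_1,b_2$ are independent, the points with $f_1+f_2=1$ form a segment $\Sigma$ parametrized by $x_1\in[0,1]$. Every other point is dominated by a point of $\Sigma$, so Lemma 3.1(a) gives $E\subseteq\Sigma$. On $\Sigma$ we have $Gx=(x_1-\beta_1)e$. Thus $E$ is a single point, and by (17) the Jacobian there is

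$$M=ee^T+J(\beta_1b_1b_1^T+\beta_2b_2b_2^T).$$

As $\vartheta\to0$, this matrix tends to $\operatorname{diag}(1-\sigma,\,1+\sigma,\,0)$. Take $V(d)=d_1^2-d_2^2-d_3^2$ and $c=\sigma-1$. The form in Lemma 3.4 tends to

$$(\sigma-1)d_1^2+(3\sigma+1)d_2^2+(\sigma-1)d_3^2,$$

so it is positive definite for small $\vartheta$.

(ii) and (iii). For $a,q>0$, take

$$F_1=I,\qquad C_1=\{1\}\times[-a/q,\,0],\qquad F_2=\begin{pmatrix}1&0\\a&q\end{pmatrix},\qquad C_2=\{0\}.$$

The argument of (i) applies with $\Sigma=\{x_1(1,-a/q):0\le x_1\le1\}$. It gives the unique equilibrium $z=\beta_1(1,-a/q)$. Near $z$ we have $G_1x=(x_1-1)e$, and hence

$$M=\begin{pmatrix}1-\beta_2a^2&-\beta_2aq\\\beta_2aq&\beta_2q^2\end{pmatrix},\qquad\det M=\beta_2q^2,\qquad\operatorname{tr}M=1-\beta_2(a^2-q^2).$$

If $\beta_2(a^2-q^2)>1$, both eigenvalues of $M$ have negative real part. Lyapunov's equation $-SM-M^TS=I$ then has a positive definite solution, and Lemma 3.4 applies with small $c$.

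For (ii), put $k=\sqrt{1+p_2^2}$, $q=k/2$ and $a^2=3k^2/4-1$. Formula (16) gives the prescribed condition number, and

$$\beta_2(a^2-q^2)=\tfrac12\beta_2(p_2^2-1)>1.$$

For (iii), put $q=\beta_2^{-1/2}$ and $a=2q$. Then $\beta_2(a^2-q^2)=3$, $\delta=1$, $D=\sqrt5$ and $\|F_2\|^2\le1+5q^2\le6/\beta_2$. Hence $\beta_2\kappa^2\le30$. ∎

**Remark 3.2.** Take $a=p_2$ and $q=\sqrt{1+p_2^2}$ in (17). The first diagonal entry of the Jacobian is then $1-p_2^2$, so $G_2$ can be nonmonotone whenever $K_2>1+\sqrt2$. If $F_1=I$, then $G=\beta_2G_2$ inside $C_1$, so $G$ can be nonmonotone for every choice of weights. Theorems 3.1 and 3.2 therefore cover cases to which the theory of monotone operators does not apply.

### 3.3. Application to image restoration problems

Let $F_1=I$, let $C_1=[0,255]^n$, let $F_2=F$ be an invertible blurring matrix, and let $C_2=\{y\}$. Suppose that noise has moved $F^{-1}y$ out of the box, so that $\delta=\min_{x\in C_1}\|Fx-y\|>0$.

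By Lemma 3.1, equilibria exist. Each of them lies outside the box and satisfies $\|Fz-y\|\le\beta_1\delta$. The experiment in [4] uses $\beta_1=1/4$. With that weight, every equilibrium has at most one quarter of the residual of the best admissible image.

For the same weight and small steps, Theorem 3.1 guarantees convergence when the condition number is below $(2+\sqrt7)/\sqrt3\approx2.68$. Theorem 3.3(ii) gives a planar problem on which the method fails, for every condition number above $(\sqrt{11}+\sqrt{14})/\sqrt3\approx4.08$. So this weight does not guarantee convergence on ill-conditioned inconsistent problems.

Theorem 3.2 provides a remedy. If $\beta_2\le1/(100\kappa^2)$ and the steps are at most $1$, the iterates converge. Clipping the limit to the box then gives an image with residual at most $1.02\,\delta$.

The same conclusion holds for a bounded set of images in $L^2$ and a compact blur with dense range, when $C_2$ is a closed ball of positive radius that misses $F(C_1)$. In that setting $\Gamma_2$ is automatically nonempty, and the residual is the distance to $C_2$.

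## 4. Conclusion

For two constraints that are separately solvable but incompatible, the averaging weights decide whether convergence of the self-adaptive method can be guaranteed. For onto operators, an existing equilibrium and small steps, $\sigma<1$ is sufficient, and the constant $1$ is optimal over pairs of operators. For $F_1=I$ and bounded $C_1$, a weight $\beta_2$ of the optimal order $\kappa^{-2}$ suffices for every bounded operator $F_2$. The iteration itself uses no operator norm, but certifying its weights requires a bound on the condition numbers or on $\kappa$.

For $F_1=I$, our results do not locate the exact threshold within the range $1\le\sigma\le2+\beta_2$. We also have not optimized the bounds on the steps.
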